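# Interpolation by pseudomonotone mappings is coNP-hard, with applications to extragradient algorithms and revealed preference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many values can be interpolated by a monotone mapping as soon as every pair of them is monotone. We show that pseudomonotone mappings admit no comparable test unless P = NP. Deciding whether rational data in $\mathbb R^m$, with $m$ part of the input, are values of a pseudomonotone mapping is strongly coNP-hard. This holds whether the mapping is arbitrary or is required to be Lipschitz continuous and to have a zero. The proof rests on a new interpolation theorem, in which different monotone mappings are glued around the axis of a planar rotation. We also prove that it is coNP-hard to decide whether a given finite run of a Halpern-type extragradient algorithm comes from a pseudomonotone variational inequality, and whether given consumption data come from a demand function obeying the weak axiom of revealed preference.

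**Keywords:** Pseudomonotone mapping; Variational inequality problem; Minty's theorem; Extragradient method; Copositive matrix

**2020 Mathematics Subject Classification:** 47H05, 47J20, 68Q17, 90C33, 91B42.

## 1 Introduction

In 1962, Minty [17] proved that every monotone set in a Hilbert space extends to a monotone operator whose resolvent is defined everywhere. In 1976, Karamardian [13] introduced the wider class of pseudomonotone mappings. It is now a standard setting for the *variational inequality problem* (VIP) on a closed convex set $C$:

$$\text{find } z\in C \text{ such that } \langle Az,x-z\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Many extragradient methods converge in this setting (see, for example, [3, 6, 12]). In particular, Jolaoso et al. [12] proposed two relaxed inertial Halpern-type algorithms with Bregman divergences for uniformly continuous pseudomonotone mappings. With the squared Euclidean divergence, no constraints and no inertia, both become

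$$\begin{cases} y_k=x_k-\lambda_kAx_k,\\ x_{k+1}=\alpha_kx_1+(1-\alpha_k)(x_k-\lambda_kAy_k),\end{cases} \tag{1.2}$$

where $\lambda_k$ is chosen by an Armijo rule. Their conclusions name the distinction between pseudomonotonicity and monotonicity as one of the factors bearing on the rate of convergence.

An exact worst-case analysis of such a method has to know which finite runs are possible. This is the basis of performance estimation [9, 22], which has been applied to monotone operators in [20] and to the extragradient method in [10]. We are thus led to the *pseudomonotone interpolation problem* (PIP):

$$\text{given }(x_j,v_j)_{j=1}^N\text{ in }\mathbb Q^m\times\mathbb Q^m,\text{ is there a pseudomonotone }A:\mathbb R^m\to\mathbb R^m\text{ with }Ax_j=v_j\text{ for all }j? \tag{1.3}$$

For several neighbouring classes the answer is simple. By the extension theorems of Minty [17] and Debrunner and Flor [8], values at distinct points come from a monotone mapping on $\mathbb R^m$ if and only if

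$$\langle v_j-v_k,x_j-x_k\rangle\ge0,\quad\forall j,k. \tag{1.4}$$

Standard examples of pseudomonotone mappings, such as [3, Example 2.1] and [12, Example 4.1], are monotone mappings multiplied by positive functions. For this class one only needs positive multipliers after which (1.4) holds. Finding them is a linear program, which appears in consumer theory in the work of John [11]. For utility maximization, the corresponding problem is solved by a test on cycles [1, 16].

Less is known about the problem (PIP). Pairwise conditions are not sufficient, because the data must also be properly quasimonotone in the sense of Daniilidis and Hadjisavvas [7]. See [2] for this phenomenon in consumer theory. Conditions of this kind on matrices are known to be hard to check [19, 23], but the hardness of a necessary condition does not imply that of (PIP). The missing ingredient is a way to construct pseudomonotone mappings through data for which no multipliers exist. Recent surjectivity theorems for $I+\lambda A$ [4] concern a given operator and do not supply such a construction.

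In this paper, we give one. Our main contributions are as follows.

(1) We prove an interpolation theorem for data close to a planar rotation (Theorem 3.4). The pairwise inequalities (1.4) are replaced by an averaged inequality, and the interpolant is Lipschitz continuous and pseudomonotone on the whole space.

(2) We prove that the problem (PIP) is strongly coNP-hard when the dimension is part of the input (Theorem 3.6). Moreover, no test on subsets of bounded size, independent of the dimension, can decide it (Corollary 3.7).

(3) We prove coNP-hardness also for data that form a run of (1.2) (Theorem 4.1), and for the existence of a demand function that fits given observations and obeys Samuelson's weak axiom [21] (Theorem 4.2).

## 2 Preliminaries

All spaces are finite-dimensional Euclidean spaces. We use the following notation:

- $e_1,e_2,\dots$ are the standard unit vectors, and $\mathbf 1$ is the vector of ones;
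- $\Delta_N=\{c\in\mathbb R^N: c\ge0,\ \sum_jc_j=1\}$;
- $\angle(w,w')\in[0,\pi]$ is the angle between two nonzero vectors.

A symmetric $n\times n$ matrix $M$ is *copositive* if $c^TMc\ge0$ on $\Delta_n$, and *strictly copositive* if $c^TMc>0$ on $\Delta_n$.

**Definition 2.1.** A mapping $A:C\to H$, where $C\subset H$, is *pseudomonotone* if, for all $x,y\in C$,
$$\langle Ax,y-x\rangle\ge0\implies\langle Ay,y-x\rangle\ge0 .$$

Exchanging $x$ and $y$ and taking the contrapositive, we obtain the equivalent form

$$\langle Ax,y-x\rangle>0\implies\langle Ay,y-x\rangle>0. \tag{2.1}$$

**Definition 2.2.** Data $(x_j,v_j)_{j=1}^N$ in $H\times H$ are said to:

(1) be *regular* if $v_j=Ax_j$ for some Lipschitz continuous pseudomonotone mapping $A:H\to H$ that has a zero;

(2) be *inconsistent* if no pseudomonotone mapping on $\operatorname{conv}\{x_1,\dots,x_N\}$ takes these values;

(3) *have a star* if there is $t\in\Delta_N$ such that $z=\sum_jt_jx_j$ satisfies $\langle v_j,z-x_j\rangle>0$ whenever $t_j>0$.

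The absence of stars is the proper quasimonotonicity of [7].

**Lemma 2.3.** *Data that have a star are inconsistent.*

*Proof.* By (2.1), an interpolant would satisfy $\langle Az,z-x_j\rangle>0$ whenever $t_j>0$. Averaging with the weights $t_j$ gives $0>0$. □

The next lemma is a nonsmooth form of the usual first-order criterion (see [5]).

**Lemma 2.4.** *Let $A:H\to H$ be Lipschitz continuous. For $z\in H$ and $\|h\|=1$, put $g(t)=\langle A(z+th),h\rangle$. Suppose that, for all such $z$ and $h$, we have $g'(t)\ge0$ for almost every $t$ with $|g(t)|<1$. Then $\max\{-1,\min\{1,g\}\}$ is nondecreasing, and $A$ is pseudomonotone.*

*Proof.* The truncated function is Lipschitz continuous. Almost everywhere, its derivative is $g'$ on $\{|g|<1\}$ and $0$ elsewhere, so it is nondecreasing. Hence $g(0)\ge0$ implies $g(t)\ge0$ for all $t>0$. □

**Lemma 2.5.** (Motzkin and Straus [18]) *If a graph $G$ on $n$ vertices has adjacency matrix $E_G$ and independence number $\alpha(G)$, then*
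$$\min_{c\in\Delta_n}c^T(I+E_G)c=1/\alpha(G).$$

For $\gamma\in(0,\frac12)$, define on $H\times H$ the quadratic form
$$q_\gamma(x,v)=\langle x,v\rangle-\gamma(\|x\|^2+\|v\|^2).$$
A subset of $H\times H$ is *$\gamma$-monotone* if $q_\gamma(p-p')\ge0$ for any two of its points. A mapping is $\gamma$-monotone if its graph is. Such a mapping is $\gamma$-strongly monotone and $\gamma^{-1}$-Lipschitz continuous.

The following lemma is the classical argument of Kirszbraun [15] and Minty [17], with tolerances added.

**Lemma 2.6.** *Let $(p_a,d_a)$ be a nonempty family in $(H\times H)\times\mathbb R$ such that*

$$\frac12\sum_{a,a'}c_ac_{a'}q_\gamma(p_a-p_{a'})+\sum_ac_ad_a\ge0 \tag{2.2}$$

*for every finitely supported probability vector $c$. Then there is a $\gamma$-monotone mapping $W:H\to H$ such that*
$$q_\gamma((z,Wz)-p_a)+d_a\ge0,\quad\forall z\in H,\ \forall a .$$
*In particular, every nonempty $\gamma$-monotone set lies in the graph of a $\gamma$-monotone mapping on $H$.*

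*Proof.* In the coordinates $r=\frac12\sqrt{1-2\gamma}\,(x+v)$ and $s=\frac12\sqrt{1+2\gamma}\,(x-v)$, we have $q_\gamma=\|r\|^2-\|s\|^2$. Fix $r\in H$ and a finite set $F$ of indices, and let $s$ minimize
$$\varphi(s)=\max_{a\in F}\{\|s-s_a\|^2-\|r-r_a\|^2-d_a\}.$$
By optimality, $s=\sum_a c_as_a$ for a probability vector $c$ supported on the active indices. Therefore
$$\varphi(s)\le\frac12\sum_{a,a'}c_ac_{a'}\big(\|s_a-s_{a'}\|^2-\|r_a-r_{a'}\|^2\big)-\sum_ac_ad_a\le0 .$$
Since closed balls are compact, there is one $s$ such that $p=(r,s)$ satisfies $q_\gamma(p-p_a)+d_a\ge0$ for all $a$.

Adjoining $(p,0)$ to the family preserves (2.2). Indeed, let $\Theta$ be the left side of (2.2). Giving weight $t$ to the new element and weights $(1-t)c_a$ to the old ones yields
$$(1-t)^2\Theta+t(1-t)\sum_ac_a\big(q_\gamma(p-p_a)+d_a\big)\ge0 .$$

Repeat this step along a dense sequence of points $r$. The adjoined pairs define a nonexpansive mapping $r\mapsto s$. It extends by continuity to a mapping $T$ on $H$, and all the inequalities persist. By the contraction principle,
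$$r\mapsto x=\frac r{\sqrt{1-2\gamma}}+\frac{Tr}{\sqrt{1+2\gamma}}$$
is a bijection of $H$. Thus, in the coordinates $(x,v)$, the graph of $T$ is the graph of the required mapping $W$.

For the last assertion, take $d_a=0$ and $p_a=(x_a,v_a)$. The choice $z=x_a$ gives $-\gamma\|Wx_a-v_a\|^2\ge0$. □

## 3 Interpolation and its complexity

In this section, $H=\mathbb R^2\times\mathbb R^d$. We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, denote the orthogonal projection onto it by $Y$, and put
$$J(s,t,u)=(-t,s,0),\qquad s,t\in\mathbb R,\ u\in\mathbb R^d.$$
Let $x_j,b_j\in H$ and $\Lambda_j\ge0$ for $j=1,\dots,N$, and write $w_j=Yx_j$. For $K>0$, we consider the values

$$v_j=KJx_j+\Lambda_jw_j+b_j. \tag{3.1}$$

We need the following assumptions, in which $P\ge10$.

**Assumption A1.** $\|x_j\|\le P$, $\|b_j\|\le P$ and $\Lambda_j\le P$ for all $j$.

**Assumption A2.** $\|w_j\|\ge1/P$ for all $j$, and $\angle(w_j,w_k)\ge1/P$ for $j\ne k$.

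**Assumption A3.** For all $c\in\Delta_N$,
$$\Phi(c):=\sum_jc_j\big(\langle b_j,x_j\rangle+\Lambda_j\|w_j\|^2\big)-\Big\langle\sum_jc_jb_j,\sum_jc_jx_j\Big\rangle\ge\frac1P .$$

**Remark 3.1.** If $\sum_jc_jw_j=0$, then $\Phi(c)=\frac12\sum_{j,k}c_jc_k\langle v_j-v_k,x_j-x_k\rangle$. So Assumption A3 implies (1.4) on average for combinations on the axis $\{Yz=0\}$, but individual pairs may violate (1.4).

The construction gives each datum its own monotone mapping, and all these mappings agree near the axis. We switch between them according to the polar angle. A line along which this angle changes quickly is controlled by the rotation $KJ$. Along the other lines, the switching is too slow to destroy monotonicity.

Put
$$\sigma=\frac1{4P^3},\qquad\gamma=P^{-6},\qquad R=P^7,\qquad U=\{z\in H:\|Yz\|>\sigma,\ \|z\|<R\}.$$

**Lemma 3.2.** *Suppose that Assumptions A1–A3 hold. Then there are $\gamma$-monotone mappings $W,B_1,\dots,B_N:H\to H$ such that*
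$$B_jx_j=\Lambda_jw_j+b_j,\qquad B_j=W\ \text{ on } H\setminus U,\qquad \|Wz\|\le P^{11}\ \text{ for }\|z\|\le R .$$

*Proof.* Let $p_j=(x_j,b_j)$ and $d_j=\Lambda_j\|w_j\|^2-\frac1{2P}$. For $c\in\Delta_N$, we have
$$\frac12\sum_{j,k}c_jc_kq_\sigma(p_j-p_k)+\sum_jc_jd_j\ge\Phi(c)-2\sigma P^2-\frac1{2P}\ge0 .$$
Lemma 2.6 gives a $\sigma$-monotone, hence $\gamma$-monotone, mapping $W$ such that

$$\langle Wz-b_j,z-x_j\rangle+\Lambda_j\|w_j\|^2\ge\frac1{2P}+\sigma S_j(z), \tag{3.2}$$

where $S_j(z)=\|z-x_j\|^2+\|Wz-b_j\|^2$. Taking $z=x_j$, we get $\|Wx_j-b_j\|\le2P^3$. Since $W$ is $4P^3$-Lipschitz continuous, the stated bound on $W$ follows.

Put $\hat b_j=\Lambda_jw_j+b_j$. Since $\Lambda_j\langle w_j,z\rangle\le P^2\|Yz\|$, it follows from (3.2) that
$$\langle Wz-\hat b_j,z-x_j\rangle\ge\frac1{2P}-P^2\|Yz\|+\sigma S_j(z).$$
Let $z\notin U$. There are two cases.

*Case 1.* If $\|Yz\|\le\sigma$, then $P^2\|Yz\|\le\frac1{4P}$.

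*Case 2.* If $\|z\|\ge R$, then $\|z-x_j\|\ge\|z\|/2$ and $\|z\|\ge32P^5$. Hence $\frac\sigma2S_j(z)\ge\frac\sigma8\|z\|^2\ge P^2\|Yz\|$.

In both cases,
$$\langle Wz-\hat b_j,z-x_j\rangle\ge\frac1{4P}+\frac\sigma2S_j(z)\ge\gamma\big(\|z-x_j\|^2+\|Wz-\hat b_j\|^2\big).$$
The last step uses $\|Wz-\hat b_j\|^2\le2\|Wz-b_j\|^2+2P^4$, together with $2\gamma\le\sigma/2$ and $2\gamma P^4\le\frac1{4P}$.

Thus the graph of $W$ over $H\setminus U$, with the point $(x_j,\hat b_j)$ added, is a $\gamma$-monotone set. Lemma 2.6 extends it to the mapping $B_j$. □

**Lemma 3.3.** *Suppose that Assumptions A1–A3 hold, and let $W$ be as in Lemma 3.2. Then there is a Lipschitz continuous mapping $B:H\to H$ such that:*

(1) *$Bx_j=\Lambda_jw_j+b_j$ for all $j$;*

(2) *$B=W$ on $H\setminus U$, and $\|Bz\|\le3P^{13}$ for $\|z\|\le R$;*

(3) *along each line $z(t)=z+th$ with $\|h\|=1$, and with $\omega=\langle Jz,h\rangle$, we have for almost every $t$*

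$$\frac d{dt}\langle Bz(t),h\rangle\ge\begin{cases}\gamma-P^{22}|\omega|,& z(t)\in U,\\ \gamma,& z(t)\notin U.\end{cases} \tag{3.3}$$

*Proof.* The mapping $D_j=B_j-W$ is $2P^6$-Lipschitz continuous and vanishes outside $U$, in particular at $0$. Hence $\|D_jz\|\le2P^{13}$ for all $z$. Define
$$\beta_j(z)=\max\{0,\,1-2P\angle(Yz,w_j)\}\quad\text{if }Yz\neq0,$$
and $\beta_j(z)=0$ otherwise. By Assumption A2, at most one $\beta_j$ is nonzero at any point, and $\beta_j(x_j)=1$. Put
$$Bz=Wz+\sum_j\beta_j(z)D_jz .$$
Then (1) and (2) hold. Each $\beta_j$ is locally Lipschitz continuous off the axis, and each $D_j$ vanishes near the axis. So $B$ is locally Lipschitz continuous.

Let a prime denote differentiation along the line. Since $J$ is skew-symmetric, $\langle Jz(t),h\rangle=\omega$ for all $t$. The polar angle of $Yz(t)$ therefore has derivative $\omega/\|Yz(t)\|^2$. For $z(t)\in U$, this gives
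$$|\beta_j'|\le2P|\omega|/\sigma^2=32P^7|\omega| .$$
Wherever these derivatives exist, at most one of them is nonzero, because a zero of $\beta_j$ is a minimum point. For almost every $t$,

$$B'=\Big(1-\sum_j\beta_j\Big)W'+\sum_j\beta_jB_j'+\sum_j\beta_j'D_j. \tag{3.4}$$

The first two terms form a convex combination of derivatives of $\gamma$-monotone mappings. This combination has norm at most $P^6$, and its inner product with $h$ is at least $\gamma$. The last sum vanishes outside $U$, and in $U$ its norm is at most $64P^{20}|\omega|\le P^{22}|\omega|$. This proves (3.3).

Finally, $|\omega|\le R$ whenever the line meets $U$. So (3.4) is bounded uniformly over all lines, and $B$ is Lipschitz continuous. □

Now we prove the interpolation theorem.

**Theorem 3.4.** *Suppose that Assumptions A1–A3 hold and $K\ge P^{42}$. Then the data $(x_j,v_j)_{j=1}^N$ given by (3.1) are regular.*

*Proof.* Let $A=KJ+B$. Then $A$ is Lipschitz continuous and $Ax_j=v_j$. The function in Lemma 2.4 is
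$$g(t)=K\omega+\langle Bz(t),h\rangle .$$
By (3.3), $g'(t)\ge\gamma$ for almost every $t$ with $z(t)\notin U$. If $z(t)\in U$ and $|g(t)|<1$, then
$$|\omega|\le(1+3P^{13})/K\le P^{14}/K.$$
Hence (3.3) gives $g'(t)\ge P^{-6}-P^{36}/K\ge0$ for almost every such $t$. By Lemma 2.4, $A$ is pseudomonotone.

For large $\|z\|$, the strong monotonicity of $W$ gives $\langle Az,z\rangle=\langle Wz,z\rangle>0$. So $A$ has a zero, by Brouwer's theorem. □

Next, we encode a symmetric $n\times n$ matrix $M$ in such data. Take nonzero vectors $w_1,\dots,w_N\in\mathbb R^2$ with pairwise different directions, and labels $i(j)\in\{1,\dots,n\}$, such that

$$0\in\operatorname{conv}\{w_j:i(j)=i\},\quad i=1,\dots,n. \tag{3.5}$$

In $\mathbb R^2\times\mathbb R^n$, define

$$x_j=(w_j,\,e_{i(j)}),\qquad v_j=\Big(KJw_j+M_{i(j)i(j)}\frac{w_j}{\|w_j\|^2},\ -Me_{i(j)}\Big). \tag{3.6}$$

**Theorem 3.5.** (1) *If $M$ is strictly copositive, then the data (3.6) are regular for all sufficiently large $K$.*

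(2) *If $M$ is not copositive, then for every $K$ the data (3.6) have a star, and so are inconsistent.*

*Proof.* (1) The data have the form (3.1), with $b_j=(0,-Me_{i(j)})$ and $\Lambda_j=M_{i(j)i(j)}/\|w_j\|^2>0$. Since $\langle b_j,x_j\rangle+\Lambda_j\|w_j\|^2=0$, we have

$$\Phi(c)=\hat c^TM\hat c,\qquad\text{where }\hat c=\sum_jc_je_{i(j)}\in\Delta_n. \tag{3.7}$$

So Assumptions A1–A3 hold for large $P$, and Theorem 3.4 applies.

(2) Let $u$ minimize $u^TMu$ on $\Delta_n$. By optimality, $(Mu)_i=u^TMu<0$ whenever $u_i>0$. By (3.5), the point $z=(0,u)$ is a convex combination of the points $x_j$ with $u_{i(j)}>0$. For each such $j$, writing $i=i(j)$, we have
$$\langle v_j,z-x_j\rangle=-M_{ii}-\langle Me_i,u-e_i\rangle=-(Mu)_i>0 .$$
This is a star, and Lemma 2.3 applies. □

We can now prove our main result.

**Theorem 3.6.** *Given a graph $G$ on $n$ vertices and an integer $2\le\ell\le n$, one can construct in polynomial time $2n$ rational pairs $(x_j,v_j)$ in $\mathbb R^{n+2}\times\mathbb R^{n+2}$, with numerators and denominators bounded by a polynomial in $n$, such that:*

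(1) *if $\alpha(G)<\ell$, the data are regular;*

(2) *if $\alpha(G)\ge\ell$, the data have a star, and so are inconsistent.*

*Consequently, the problem* (PIP) *is strongly coNP-hard. It remains so if the interpolant must be continuous, uniformly continuous or Lipschitz continuous, or must have a zero, or need only be defined on the convex hull of the points.*

*Proof.* Let

$$M=(2\ell-1)(I+E_G)-2\cdot\mathbf 1\mathbf 1^T. \tag{3.8}$$

Its entries have absolute value at most $2n$, and $M_{ii}=2\ell-3>0$. By Lemma 2.5,

$$\min_{u\in\Delta_n}u^TMu=\frac{2\ell-1}{\alpha(G)}-2\quad\begin{cases}\ge1/n,&\alpha(G)<\ell,\\ <0,&\alpha(G)\ge\ell.\end{cases} \tag{3.9}$$

Give the label $i$ to the two vectors $\pm(1,i)$, so that (3.5) holds. Take the data (3.6) with $P=10n^2$ and $K=P^{42}$. Any two of these $2n$ planar vectors make an angle of at least $1/(1+n^2)$, and $\|Me_i\|\le2n^{3/2}$. Hence Assumptions A1 and A2 hold.

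If $\alpha(G)<\ell$, then (3.7) and (3.9) give Assumption A3, and (1) follows from Theorem 3.4. If $\alpha(G)\ge\ell$, then (2) follows from Theorem 3.5(2). Deciding whether $\alpha(G)\ge\ell$ is NP-complete [14], which gives the remaining assertions. □

In particular, unless NP = coNP, interpolability cannot always be confirmed by a certificate of polynomial length that is checkable in polynomial time, such as a list of multipliers. The next consequence needs no complexity assumption.

**Corollary 3.7.** *For every $\ell\ge2$, there are inconsistent data in $\mathbb R^{\ell+2}$ such that any $\ell-1$ of the pairs form regular data.*

*Proof.* Apply Theorem 3.6 to the graph with $\ell$ vertices and no edges. The resulting data are inconsistent. For a subfamily of $\ell-1$ pairs, the vector $\hat c$ in (3.7) has at most $\ell-1$ nonzero entries. Hence
$$\Phi(c)\ge\frac{2\ell-1}{\ell-1}-2\ge\frac1P,$$
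and Theorem 3.4 applies to the subfamily. □

## 4 Applications and an example

We first show that hard data already occur among the runs of (1.2).

A *record* consists of rational numbers $\lambda>0$ and $\alpha_k\in(0,1)$, and rational vectors $x_k,y_k,v_k,v_k'$ for $k\le N$ and $x_{N+1}$, such that $v_k,v_k'\ne0$ and

$$y_k=x_k-\lambda v_k,\qquad x_{k+1}=\alpha_kx_1+(1-\alpha_k)(x_k-\lambda v_k'),\qquad\lambda\|v_k-v_k'\|\le\tfrac12\|x_k-y_k\|. \tag{4.1}$$

The last condition says that the Armijo rule of [12], with $\mu=\frac12$, accepts the first trial step $\lambda$. The record is *realizable* if $Ax_k=v_k$ and $Ay_k=v_k'$ for some uniformly continuous pseudomonotone mapping $A$ on the whole space that has a zero.

**Theorem 4.1.** *With the dimension and the length $N$ part of the input, deciding whether a record is realizable is coNP-hard.*

*Proof.* Let $G$, $\ell$ and $M$ be as in (3.8). Adding vertices adjacent to all others does not change $\alpha(G)$, so we may assume that $n$ exceeds any given absolute constant. All asymptotic estimates below are uniform in $G$, $\ell$ and $k$. Put
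$$\lambda=\frac1n,\quad N=5n,\quad\Lambda=16n^4,\quad P=n^5,\quad\eta=P^{-21},\quad\varepsilon=\eta^2,\quad K=\frac1\varepsilon,\quad\alpha_k=\frac\varepsilon k .$$

*Step 1. The record.* Identify $\mathbb R^2$ with $\mathbb C$, so that $J$ is the imaginary unit. Let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$, and put
$$\zeta=1-\lambda(J+\varepsilon\Lambda)(1-\lambda J),\qquad w_k=\zeta^{k-1},\qquad\rho_k=(2\ell-3)\frac{w_k}{\|w_k\|^2}.$$
Define
$$x_k=(w_k,\eta e_{i(k)}),\qquad v_k=(Jw_k+\varepsilon\rho_k,\,-\eta Me_{i(k)}),\qquad y_k=x_k-\lambda v_k,$$
$$v_k'=\frac{x_k-x_{k+1}}\lambda-\frac{\alpha_k(x_{k+1}-x_1)}{\lambda(1-\alpha_k)} .$$
These vectors are computable in polynomial time and satisfy the two equations in (4.1). Write
$$w_k'=Yy_k=(1-\lambda J)w_k-\lambda\varepsilon\rho_k.$$
Since $\zeta=1-\lambda^2-\lambda J+O(\varepsilon n^3)$, all $w_k$ and $w_k'$ have norm $1+o(1)$. By the choice of $\zeta$,

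$$v_k'=\big((J+\varepsilon\Lambda)w_k'+O(\varepsilon n),\ O(\eta n)\big). \tag{4.2}$$

Hence $\|v_k-v_k'\|=O(\lambda)$ and $\|v_k\|=1+o(1)$. So we have a record.

*Step 2. The angles.* We have $\arctan\frac\lambda{1-\lambda^2}-\arctan\lambda=\lambda^3(1+o(1))$. Therefore the vectors $w_1,w_1',w_2,\dots,w_N,w_N'$ turn clockwise, with gaps alternately $\lambda(1+o(1))$ and $\lambda^3(1+o(1))$. The total angle is $5+o(1)$, and $5<2\pi$. Thus these vectors satisfy Assumption A2.

The five vectors $w_k$ with a given label are spaced by angles $1+o(1)$. The remaining gap is $2\pi-4+o(1)<\pi$. So (3.5) holds for $w_1,\dots,w_N$.

*Step 3. Rescaling.* Let $L(w,u)=(w,u/\eta)$, and replace each pair $(x,v)$ by $(Lx,KL^{-1}v)$. This corresponds to replacing $A$ by $KL^{-1}AL^{-1}$, and it preserves regularity and inconsistency.

The pairs $(x_k,v_k)$ become exactly the data (3.6). If $\alpha(G)\ge\ell$, Theorem 3.5(2) shows that the record is not realizable.

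Suppose that $\alpha(G)<\ell$. By (4.2), the pairs $(y_k,v_k')$ take the form (3.1), with coefficient $\Lambda$ and vectors $b$ of norm $O(n)$. For all $2N$ rescaled pairs, the points and the vectors $b$ have norm at most $n^2$. So Assumption A1 holds.

Let $c\in\Delta_{2N}$ give total weight $t$ to the pairs coming from the points $y_k$. Using $\|w_k'\|\ge\frac12$, (3.7) and (3.9), we get
$$\Phi(c)\ge t\Big(\frac\Lambda4-n^4\Big)+\frac{(1-t)^2}n-2tn^4=tn^4+\frac{(1-t)^2}n\ge\frac1n .$$
So Assumption A3 holds. Since $K=P^{42}$, Theorem 3.4 shows that the record is realizable. □

We turn to consumer theory, with prices normalized so that income equals one. A *demand function* assigns to each positive price vector $p$ a bundle $X(p)\ge0$ with $\langle p,X(p)\rangle=1$. It obeys the *weak axiom* if
$$\langle p',X(p)\rangle\le1\ \text{ and }\ \langle p,X(p')\rangle\le1\implies X(p)=X(p').$$
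For the strong axiom, the existence of a demand function through given observations can be decided by a polynomial-time test on cycles [16]. The weak axiom behaves differently.

**Theorem 4.2.** *With the number of goods part of the input, it is coNP-hard to decide whether finitely many rational observations $(p_j,X_j)$ are values of a demand function obeying the weak axiom. The same holds for continuous demand functions.*

*Proof.* Take the data in the proof of Theorem 3.6, with $P=10n^2$ and $R=P^7$, but now with $K=P^{65}$. Append a zero coordinate to all vectors, and let $e$ be the new unit vector of $H=\mathbb R^{n+3}$. The vectors $\tilde v_j=v_j+2KRe$ lie in the compact convex set
$$Q=\{v\in H:\langle v,e\rangle\ge KR/2,\ \|v\|\le5KR\}.$$
Let $T$ be the invertible matrix with columns $-e$ and $-(e+e'/20)$, where $e'$ runs through the other standard unit vectors. Then $-T^Tv$ has positive entries for every $v\in Q$. Choose an integer vector $p_0$ of polynomial size such that all the following prices are positive, and put
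$$p_j=p_0+T^{-1}x_j,\qquad X_j=\frac{T^T\tilde v_j}{\langle p_j,T^T\tilde v_j\rangle}.$$

*Case 1.* Suppose that $\alpha(G)\ge\ell$. The data $(x_j,\tilde v_j)$ have a star, with weights $t_j$. This means that $\bar p=\sum_jt_jp_j$ satisfies $\langle\bar p,X_j\rangle<1$ whenever $t_j>0$. For a demand function through the observations, we then have $X(\bar p)\neq X_j$. The weak axiom would give $\langle p_j,X(\bar p)\rangle>1$ for these $j$. Averaging contradicts $\langle\bar p,X(\bar p)\rangle=1$.

*Case 2.* Suppose that $\alpha(G)<\ell$. Let $W$ and $B$ be given by Lemmas 3.2 and 3.3 in $H$, and put
$$A_0z=KJz+K(2R+\langle z,e\rangle)e+Wz .$$
This mapping is strongly monotone and Lipschitz continuous. So it is bijective, and its inverse has the same two properties.

Let $Fz$ be the unique solution of the problem (VIP) on $Q$ for the mapping $v\mapsto A_0^{-1}v-z$. Adding the inequalities for $z$ and $z'$, we obtain $\nu>0$ such that

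$$\langle Fz-Fz',z-z'\rangle\ge\nu\|Fz-Fz'\|^2. \tag{4.3}$$

For $\|z\|\le R$, both $A_0z$ and $A_0z+Bz-Wz$ lie in $Q$. In particular, $Fz=A_0z$ there. Hence $A=F+B-W$ is Lipschitz continuous, takes its values in $Q$, satisfies $Ax_j=\tilde v_j$, and equals $F$ outside $U$.

We apply Lemma 2.4. Outside $U$, (4.3) gives $g'\ge0$ almost everywhere. In $U$, writing $a=\langle h,e\rangle$, we have
$$g(t)=K\omega+K(2R+\langle z(t),e\rangle)a+\langle Bz(t),h\rangle .$$
So $|g(t)|<1$ implies $|\omega|\le3R|a|+P^{14}/K$. By (3.3), for almost every such $t$,

$$g'(t)\ge Ka^2-3P^{29}|a|+P^{-6}-\frac{P^{36}}K\ge P^{-6}-\frac94P^{-7}-P^{-29}>0. \tag{4.4}$$

Now let $z\neq z'$ satisfy $\langle Az,z'-z\rangle\ge0$ and $\langle Az',z-z'\rangle\ge0$. By Lemma 2.4, $g$ vanishes along the segment $[z,z']$. By (4.4), the segment misses the open set $U$. Then (4.3) gives $Az=Az'$.

Finally, put $z_p=T(p-p_0)$ and
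$$X(p)=\frac{T^TAz_p}{\langle p,T^TAz_p\rangle}.$$
This is a continuous demand function through the observations. The inequality $\langle p',X(p)\rangle\le1$ is equivalent to $\langle Az_p,z_{p'}-z_p\rangle\ge0$. Hence $X$ obeys the weak axiom. □

In all our reductions, the obstruction is a star. The following example shows that there are other obstructions.

**Example 4.3.** In $\mathbb R^4$, let $x_j=e_j$ and
$$v_1=(0,10,-10,-1),\quad v_2=(-1,0,10,-10),\quad v_3=(-10,-1,0,10),\quad v_4=(10,-10,-1,0).$$
Then $\langle v_j,z-x_j\rangle=\langle v_j,z\rangle$.

These data have no star. Indeed, let $z\in\Delta_4$ have at least two positive entries. If all four are positive, then $\sum_j\langle v_j,z\rangle=-1$. Otherwise, there is $j$ with $z_j>0=z_{j+1}$, indices modulo $4$, and then $\langle v_j,z\rangle<0$.

Nevertheless, the data are inconsistent. Let $a=\frac13(2,1,0,0)$ and $b=\frac14(0,0,3,1)$, and put
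$$z=\tfrac{15}{19}a+\tfrac4{19}b=\tfrac1{19}(10,5,3,1),\qquad z'=\tfrac15a+\tfrac45b=\tfrac1{15}(2,1,9,3).$$
The numbers $\langle v_1,z\rangle$, $\langle v_2,z\rangle$, $\langle v_3,z'\rangle$ and $\langle v_4,z'\rangle$ are positive. By (2.1) and averaging, an interpolant would satisfy $\langle Az,z-a\rangle>0$ and $\langle Az',z'-b\rangle>0$. The points $a,z,z',b$ lie on a line in this order, so
$$\langle Az,z'-z\rangle>0>\langle Az',z'-z\rangle .$$
This contradicts (2.1).

## 5 Conclusions

We have constructed Lipschitz continuous pseudomonotone mappings by gluing monotone ones around the axis of a rotation. This construction embeds copositivity in the interpolation problem. Hence, unless P = NP, no polynomial-time test valid in all dimensions can play the role that (1.4) plays for monotone mappings. The same barrier applies to recognizing the runs of extragradient algorithms and to testing the weak axiom by the existence of a demand function.

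These results concern the consistency of data. They do not assert that a variational inequality known to be pseudomonotone is hard to solve.

The following questions remain open:

(1) Does the problem (PIP) belong to coNP? We do not even know whether it is decidable, and Example 4.3 shows that searching for stars is not enough.

(2) Can the problem (PIP) be solved in polynomial time in each fixed dimension?
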